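\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\CM}{\mathrm{CM}}
\newcommand{\one}{\mathbf{1}}
\begin{document}

\title{A Sharp Limit for Security in an Identity Disclosure Problem with Gaussian Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ghatak and Roy (2018) showed that, given enough categories, invariant post-randomization can bring the probability of a correct match below any $\xi>0$, if the intruder ignores the other variables in the file. We determine how far such a guarantee extends to an intruder who uses them. The file has $n$ records and $d$ unperturbed Gaussian covariates. In a rare category of fixed frequency $t\ge2$, their mean is shifted by a vector of length at most $\delta$, known to the intruder but not to the agency. For $n\to\infty$, with $\delta$ bounded away from zero and $\delta^2\le 2\log n$, there is a sharp threshold at
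\[
\delta^2+d\log\frac{t}{t-1}=2\log n .
\]
Below it, every security level $\xi\le 1/t^2$ is attained asymptotically by a masking that keeps a label with probability $t\xi$, which is optimal even without covariates. Above it, every invariant masking that attains a level $\xi<1/t$ keeps a label with probability tending to zero for the worst shift. We also find the threshold for $t=1$.
\end{abstract}

\section{Introduction}

Suppose an agency releases a file in which only two people come from a certain pin-code. To protect them, it changes some pin-codes at random, so that a row showing this pin-code may belong to someone else. The file also reports income, age, rent and other variables, and these are left as they were. An intruder who knows what the residents of the area are like can check whether a matching row looks like one of them. He needs no information about the income or age of his own target to do so.

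The usual masking is the post-randomization method (PRAM) of Gouweleeuw et al.~\cite{GKW}. The key variable has categories $c_1,\ldots,c_k$ with frequencies $T_1,\ldots,T_k$, and a unit of $c_i$ is released as $c_j$ with probability $p_{ij}$. The method is \emph{invariant} if the released frequencies satisfy $E[S_j\mid \mathbf T]=T_j$. Nayak, Zhang and You~\cite{NZY} considered an intruder whose target lies in $c_1$ and who picks one of the $S_1$ matching rows at random. Writing CM for a correct match, they asked that
\begin{equation}\label{eq:old}
P[\CM\mid S_1=a,\mathbf T]\le\xi\quad\text{for every }a .
\end{equation}
They achieved this for $\xi>1/3$ by inverse frequency post-randomization (IFPR), in which $p_{ii}=1-\theta/T_i$. Ghatak and Roy~\cite{GR} reached every $\xi>0$ by allowing $\theta$ up to $T_1$ and mixing $c_1$ with sufficiently many categories. Zhai and Nayak~\cite{ZN} later gave another method that works for $\xi\le1/3$.

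All these guarantees assume a random choice among the matches. Ghatak and Roy single this out as the main weakness of their method, since a real file has many variables related to the key. We study that problem for Gaussian covariates. A masking that does not look at the covariates, such as IFPR, is defeated by one informative covariate. A masking that does look at them can restore security at no cost in retained labels, up to about $(2T_1-1)\log n$ covariates when $T_1\ge2$, $\xi\le1/T_1^2$ and the shift is bounded. Beyond that point, no invariant masking that keeps a positive share of the labels is more secure than the unmasked file. This lower bound allows the masking to depend on the whole file and to treat the rows jointly, so it also covers data swapping. The precise asymptotic statements are in Section~3.

That high dimension hinders anonymization was shown for $k$-anonymity by Aggarwal~\cite{Ag}. Ikarashi et al.~\cite{IKCT} bound the risk of PRAM against a Bayesian intruder when whole records are randomized. The closest threshold known to us is that of Dai, Cullina and Kiyavash~\cite{DCK} for aligning two Gaussian databases, which also compares a mutual information with $\log n$. There the joint law of the databases is given, while here the agency designs the masking without knowing the law of the rare category.

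We borrow three ideas. Producing Gaussian observations from a sample mean appears in \cite{AGHSV,GHKM}. Selecting a row by its likelihood ratio is the likelihood encoder of Song, Cuff and Poor~\cite{SCP}, which rests on Wyner's soft covering lemma~\cite{Wy}. Testing an inner product under a random mean is in the spirit of tracing attacks~\cite{DSSUV}. Everything we need is proved below.

\section{Our Approach}

Write $t=T_1$. Let $U$ be the set of rows of $c_1$, and let $Y_i\in\mathbb R^d$ be the covariate vector of row $i$. It has law $N(\mu,I_d)$ for $i\in U$ and $N(0,I_d)$ otherwise. A row outside $U$ that is released as $c_1$ will be called a \emph{decoy}.

A good decoy should look like a draw from $N(\mu,I_d)$. The agency does not know $\mu$, but it knows the mean $\bar Y$ of the rows in $U$, and adding independent $N(0,(1-1/t)I_d)$ noise to $\bar Y$ gives exactly this law. Since the covariates may not be altered, the agency has to find an existing row that imitates such a vector. This is possible only if the file is large enough. Moreover, these decoys are correlated with the true rows, while the true rows are independent of each other. We hide this difference by working with groups.

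Let $t\ge2$, fix $1\le m<t$, and put
\[
g=\lceil t/m\rceil,\qquad p=\min\{t\xi,\,1/g\}.
\]
Divide $t$ slots into groups $G_1,\ldots,G_g$ of sizes $m=m_1\ge\cdots\ge m_g\ge1$. Let $G_0=\emptyset$ and $m_0=0$. The masking has four steps.
\begin{enumerate}
\item Draw $\ell\in\{0,\ldots,g\}$, giving probability $p$ to each nonzero value.
\item List $U$ in random order as $u_1,\ldots,u_t$, and fill $G_\ell$ with the first $m_\ell$ rows.
\item Fill the other $h=t-m_\ell$ slots with distinct rows $i_1,\ldots,i_h\notin U$, chosen with probability proportional to
\begin{equation}\label{eq:weight}
\frac{q_\ell(Y_{i_1},\ldots,Y_{i_h}\mid\bar Y)}{\phi(Y_{i_1})\cdots\phi(Y_{i_h})}.
\end{equation}
Here $\phi$ is the $N(0,I_d)$ density. Under the Gaussian density $q_\ell$, every vector has mean $\bar Y$, different groups are independent, and a group of size $m_l$ has covariance $(I_{m_l}-t^{-1}\one\one^{\top})\otimes I_d$.
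\item Release the rows in the slots as $c_1$. The other $h$ rows of $U$ take the labels of the decoys.
\end{enumerate}
All frequencies are preserved exactly, and a row of $U$ keeps its label with probability $\sum_l pm_l/t=p$. A random choice among the matches is therefore correct with probability $p/t\le\xi$, so \eqref{eq:old} holds whenever $n\ge2t$.

For $t=1$ we keep the label with probability $\xi$. Otherwise we choose one decoy by \eqref{eq:weight}, using the density of $N(b\bar Y,(1-b^2)I_d)$ in the numerator. The number $b<1$ is specified in the Appendix.

The lower bound reverses this reasoning. When $d$ is large, no row of the right length outside $U$ is as well aligned with $\bar Y$ as a true row. The agency knows nothing about the direction of $\mu$ beyond $\bar Y$, so its decoys fall short along that direction, and the intruder can test for this.

\section{Model, Assumptions and Results}

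The set $U$ is a uniformly random $t$-subset of the $n$ rows. Given $U$, the vectors $Y=(Y_1,\ldots,Y_n)$ are independent with the laws above, where $\|\mu\|\le\delta$. A known background mean and a known common covariance can be reduced to this form by standardizing. The target row $B$ is uniform on $U$, independently of the covariates and the masking. We assume throughout that $t$ and $\xi$ are fixed, that $d$ and $\delta$ may depend on $n\to\infty$, and that
\begin{equation}\label{eq:standing}
0<\xi<1/t,\qquad \liminf\delta>0,\qquad \delta^2\le2\log n .
\end{equation}
The first condition is natural because the unmasked file has risk $1/t$. Logarithms are natural.

A \emph{masking} is any randomized rule, one for each $n$, that sees $(U,Y)$ and outputs the set $M$ of rows released as $c_1$. It may use $\delta$ but not $\mu$. It is \emph{invariant} if $E_\mu|M|=t$ whenever $\|\mu\|\le\delta$. Put $K=|M\cap U|$. The \emph{retention} is
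\[
\alpha(\mu)=P_\mu[B\in M]=E_\mu K/t,
\]
which for PRAM is $p_{11}$. The rows outside $U$ may be split among several categories with the same covariate law. Their labels are then a random arrangement independent of $Y$, which a masking may use as part of its randomness. Under our masking they remain such an arrangement and tell the intruder nothing, so we record only $M$.

An \emph{intruder} knows $\mu$ and the masking rule, and sees $(M,Y)$. He either stops or names one row, matching or not. Let $D$ be the event that he names a row and CM the event that he names $B$. A masking is \emph{secure at level $\xi$} if
\begin{equation}\label{eq:secure}
P_\mu[\CM]\le\xi\,P_\mu[D]+o(1)
\end{equation}
uniformly over $\|\mu\|\le\delta$ and over all randomized intruders. Thus $P_\mu[\CM\mid D]\le\xi+o(1)$ for every intruder who acts with probability bounded away from zero. Unlike \eqref{eq:old}, this condition disregards events of vanishing probability, but it lets the intruder use the whole file. Define
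\[
\alpha^\star=\sup\ \limsup_{n\to\infty}\ \inf_{\|\mu\|\le\delta}\alpha(\mu),
\]
where the supremum is over invariant maskings secure at level $\xi$.

There is a simple upper bound that uses no covariates. Fix $L$. Let the intruder stop if $|M|>L$, and otherwise name a random matching row with probability $|M|/L$. By invariance and Markov's inequality, $P_\mu[D]\le t/L$ and $P_\mu[\CM]\ge(\alpha(\mu)-t/L)/L$. Using \eqref{eq:secure} and then letting $L\to\infty$ gives
\begin{equation}\label{eq:ceiling}
\alpha^\star\le t\xi .
\end{equation}

For $1\le m<t$, put
\[
\kappa_m=\frac1m\log\frac{t}{t-m},\qquad \Delta_m=\frac{\delta^2+\kappa_m d}{2\log n}.
\]
By convexity, $\kappa_1<\kappa_2<\cdots<\kappa_{t-1}$. Our main result is the following. All proofs are in the Appendix.

\begin{thm}\label{thm:main}
Let $t\ge2$.
\begin{enumerate}
\item[(a)] If $\limsup\Delta_1<1$, then $\alpha^\star\ge\min\{t\xi,1/t\}$. In particular, $\alpha^\star=t\xi$ for $\xi\le1/t^2$.
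\item[(b)] If $\liminf\Delta_1>1$, then $\alpha^\star=0$. If also $\delta\to\infty$, then for every invariant masking there are means $\mu_n$, with $\|\mu_n\|\le\delta$, at which an intruder recovers $M\cap U$ exactly with probability tending to one.
\end{enumerate}
\end{thm}

There is a separate threshold for each number of labels that the agency may wish to keep together.

\begin{thm}\label{thm:steps}
\begin{enumerate}
\item[(a)] If $1\le m<t$ and $\limsup\Delta_m<1$, the masking of Section~2 with parameter $m$ is secure at level $\xi$. It has $P_\mu[K=m]\ge p$, and the law of the covariate vector in each slot is within $o(1)$ of $N(\mu,I_d)$ in total variation.
\item[(b)] If $1\le m<t$ and $\liminf\Delta_m>1$, every invariant masking secure at level $\xi$ satisfies $\inf_{\|\mu\|\le\delta}P_\mu[K\ge m]\to0$.
\item[(c)] If $\liminf d/\log n>0$, the conclusion of (b) holds for $m=t\ge1$.
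\end{enumerate}
\end{thm}

Consequently, if (a) applies to $m$ and (b) or (c) applies to $m+1$, then
\begin{equation}\label{eq:phase}
\min\Big\{t\xi,\frac1{\lceil t/m\rceil}\Big\}\le\alpha^\star\le\min\Big\{t\xi,\frac mt\Big\}.
\end{equation}
The two sides agree when $m$ divides $t$ or $t\xi\le1/\lceil t/m\rceil$. Part (c) also shows that dependence between the rows is needed once $d$ is of order $\log n$. If the rows of $U$ keep their labels independently with a fixed probability $\alpha>0$, then $P_\mu[K=t]=\alpha^t$, and no choice of decoys gives a secure invariant masking.

A unique record can be hidden from fewer covariates.

\begin{thm}\label{thm:unique}
Let $t=1$.
\begin{enumerate}
\item[(a)] Suppose $\delta$ is bounded. Then $\alpha^\star=\xi$ if $d=o(\log n)$, and $\alpha^\star=0$ if $\liminf d/\log n>0$.
\item[(b)] Suppose $\delta\to\infty$, and put $\Delta=(\delta^2+d\log\delta)/(2\log n)$. Then $\alpha^\star=\xi$ if $\limsup\Delta<1$, and $\alpha^\star=0$ if $\liminf\Delta>1$.
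\end{enumerate}
\end{thm}

For bounded shifts, many rare categories can share the same supply of decoys.

\begin{thm}\label{thm:many}
Let $\delta$ be bounded. Suppose the file has one large category with law $N(0,I_d)$, and $o(n)$ rare categories with frequencies below $1/\xi$, covariance $I_d$ and arbitrary means of norm at most $\delta$. Suppose that $\limsup\Delta_1<1$ for each rare frequency $t\ge2$ that occurs, and that $d=o(\log n)$ if frequency one occurs. Then there is a masking that preserves all frequencies, gives each rare category of frequency $t$ retention at least $\min\{t\xi,1/t\}$, and satisfies \eqref{eq:secure} for a target in any rare category. The intruder may know all the means and see all released labels.
\end{thm}

Looking at the covariates is essential in all of these constructions.

\begin{thm}\label{thm:blind}
Let $d\ge1$. If an invariant masking is secure at level $\xi$ and $M$ is independent of $Y$ given $U$, then its retention tends to zero.
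\end{thm}

The proofs use two lemmas. The first is a form of soft covering. It says that selecting rows by a likelihood ratio is almost the same as planting them.

\begin{lem}\label{lem:cover}
Fix $h\ge1$, $C>0$ and $\epsilon>0$. Let $\kappa\ge\epsilon$ and $\delta^2+\kappa d\le(2-\epsilon)\log n$. Let $(X,O)$ be random, where $X=(X_1,\ldots,X_h)$ and $X_a\sim N(\mu_a,I_d)$ with $\|\mu_a\|\le\delta$. Suppose that, given $O$, $X$ is Gaussian with non-random covariance $\Gamma\otimes I_d$, and that every principal minor of $\Gamma$ of order $j$ is at least $e^{-\kappa j}$. Let $w(\cdot\mid O)$ be this conditional density with respect to $N(0,I_d)^{\otimes h}$.

Let $\pi$ be a law on $h$-tuples of distinct elements of a set of at most $n$ rows, with all probabilities at most $Cn^{-h}$. Consider two experiments.
\begin{enumerate}
\item[(i)] Draw $O$, and give all rows independent $N(0,I_d)$ vectors $Y_i$, independently of $O$. Choose $\mathbf i$ with probability proportional to $\pi(\mathbf i)w(Y_{\mathbf i}\mid O)$.
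\item[(ii)] Draw $(X,O)$ and, independently, $\mathbf i\sim\pi$. Put $Y_{\mathbf i}=X$, and give the other rows independent $N(0,I_d)$ vectors.
\end{enumerate}
The two laws of $(O,Y,\mathbf i)$ are within $C'/\log n$ in total variation, where $C'$ depends only on $h,C,\epsilon$.
\end{lem}

The second lemma turns a gap between true rows and decoys into an attack.

\begin{lem}\label{lem:attack}
Fix an invariant masking and $1\le m\le t$. Draw $\mu$ at random, independently of $U$, with $P[\|\mu\|\le\delta]\to1$. Let $\mathcal A$ be a family of $m$-sets of rows computed from $Y$, and let $W_A$, $A\in\mathcal A$, be scores computed from $(\mu,Y)$. Let $\mathcal F$ be a $\sigma$-field that determines $U,M,\mathcal A$, and given which $W_A\sim N(\nu_A,1)$.

Suppose there are non-random $\nu^\star=\nu^\star(n)$ and $\omega=\omega(n)$, with $\liminf\omega>0$, such that the following hold with probability tending to one:
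\begin{itemize}
\item every $m$-subset $A$ of $U$ is in $\mathcal A$ and has $\nu_A\ge\nu^\star$;
\item every other $A\in\mathcal A$ has $\nu_A\le\nu^\star-\omega$.
\end{itemize}
If the masking is secure at level $\xi$, then $\inf_{\|\mu\|\le\delta}P_\mu[K\ge m]\to0$. Whether or not it is secure, if $m=1$ and $\omega\to\infty$, an intruder recovers $M\cap U$ with probability tending to one at some means $\mu_n$ with $\|\mu_n\|\le\delta$.
\end{lem}

\section{Numerical Results}

The figures in this section are evaluations of formulas; no simulation was run.

The example in \cite{GR} has $n=2000$, $t=2$, $\xi=0.1$ and $\theta=1.657$, so the retention is $0.172$. Add one covariate with shift $\mu$, and let $r(y)=\exp(\mu y-\mu^2/2)$. The odds of being released as $c_1$ are $0.2071$ for each true row, and they sum to $1.660$ over the other rows. Given a unique match whose covariate is $y$, the probability that it is the target is therefore
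\[
\frac{r(y)}{2r(y)+8.015}.
\]
For $\mu=0$ this is just below $0.1$, as intended. When the unique match is a true row, it exceeds $0.4$ with probability $0.35$ if $\mu=2$, and with probability $0.72$ if $\mu=3$.

For the same $t$ and $\xi$, our masking has retention $0.2$. For bounded $\delta$, Theorem~\ref{thm:main} says that the optimal retention falls from $0.2$ to $0$ as $d/\log n$ crosses $2/\log2$. At $n=2000$ this corresponds to about 22 covariates, although the theorem gives only the first-order location. Table~\ref{tab:d} lists further values.

\begin{table}[ht]
\centering
\caption{The critical value $2/\kappa_m$ of $d/\log n$ for keeping $m$ of the $t$ labels, when $\delta^2=o(\log n)$}
\label{tab:d}
\begin{tabular}{|c||c|c|c|c|}
\hline
$t$ & $m=1$ & $m=2$ & $m=3$ & $m=4$\\
\hline\hline
2 & 2.89 & & & \\ \hline
3 & 4.93 & 3.64 & & \\ \hline
4 & 6.95 & 5.77 & 4.33 & \\ \hline
5 & 8.96 & 7.83 & 6.55 & 4.97\\ \hline
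10 & 18.98 & 17.93 & 16.82 & 15.66\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}

In the Gaussian model, the arbitrarily small risk obtained by Ghatak and Roy can be maintained against an intruder who uses the covariates, provided the decoys are chosen suitably and the number of covariates is below an explicit threshold. Above it, an agency that wants security for every shift must give up invariance, perturb the covariates too, or accept a vanishing worst-case retention.

The results are asymptotic and do not describe the window around the threshold. They assume a known background law, and an intruder who knows the mean of the rare category but not the covariates of his target. Rows in different groups of our masking have correlation about $1/t$, which an analyst should allow for in standard errors. We have not determined $\alpha^\star$ in the cases where the two sides of \eqref{eq:phase} differ.

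\section*{Appendix}

\subsection*{\underline{Proof of Theorem \ref{thm:steps}(a)}}

Clearly $K=m$ when $\ell=1$. To prove security, fix $\mu$ and an intruder. We also show him the ordered list $\mathbf M=(M_1,\ldots,M_t)$ of rows in the slots, which can only help him. All error terms below are uniform in $\mu$ and the intruder.

\medskip\noindent\textbf{Step 1: planting the decoys.}
Condition on $\ell$ and on $u_1,\ldots,u_t$. Let $O$ be the covariates of these rows and let $X\sim q_\ell(\cdot\mid\bar Y)$. Each $X_a$ has law $N(\mu,I_d)$. A principal minor of the conditional covariance that uses $j_l$ slots from group $l$ equals
\[
\prod_l(1-j_l/t)\ge\exp\Big(-\kappa_m\sum_l j_l\Big),
\]
because $j_l\le m$ and $\kappa_j$ is increasing. The choice of decoys is experiment (i) of Lemma~\ref{lem:cover}, with $\pi$ uniform on tuples outside $U$.

At a cost of $o(1)$ in total variation, we may therefore use the following description given $\ell$. The list $\mathbf M$ and the hidden rows $\mathbf u=(u_{m_\ell+1},\ldots,u_t)$ form a uniformly random list of $t+h$ distinct rows. They carry jointly Gaussian vectors $V=(V_1,\ldots,V_t)$ and $V'=(V'_1,\ldots,V'_h)$ respectively, obtained from $(O,X)$ and independent of the row numbers. All other rows carry independent $N(0,I_d)$ vectors.

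Each $V_a$ has law $N(\mu,I_d)$. Two vectors in the same group are uncorrelated. This is clear for the retained group, and in a decoy group their covariance is $(1/t-1/t)I_d=0$. Two vectors in different groups have covariance $I_d/t$, because
\[
\operatorname{Cov}(\bar Y,\bar Y)=\operatorname{Cov}(Y_u,\bar Y)=I_d/t\qquad(u\in U).
\]
Hence \emph{the law of $V$ does not depend on $\ell$}. The assertion about each slot also follows.

\medskip\noindent\textbf{Step 2: removing the hidden rows.}
Given the retained vectors, $V'$ consists of independent $N(\mu,I_d)$ vectors. In each coordinate, decoy group $l$ is an observation of $\bar Y$ with precision
\[
\one^\top(I_{m_l}-t^{-1}\one\one^\top)^{-1}\one=\frac{tm_l}{t-m_l},
\]
and $t\bar Y$ is $\sum_aV'_a$ plus the sum of the retained vectors. Thus $V'$ given $V$ has covariance $\Gamma\otimes I_d$, where
\[
\Gamma=(I_h+s\one\one^\top)^{-1}=I_h-\frac{s}{1+hs}\one\one^\top,\qquad s=\sum_{l\ne\ell}\frac{m_l}{t(t-m_l)}.
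\]
Its principal minors of order $j$ equal $1-js/(1+hs)$. Let $m'$ be the size of the largest decoy group. Then $m'\le\min\{h,m\}$ and $s\le1/(t-m')$. Using convexity in $j$ and then concavity of the logarithm,
\[
-\frac1j\log\Big(1-\frac{js}{1+hs}\Big)\le\frac1h\log(1+hs)\le\frac1{m'}\log\Big(1+\frac{m'}{t-m'}\Big)\le\kappa_m .
\]
So, given $\mathbf M$, Lemma~\ref{lem:cover} applies again to the rows outside $M$, now with $O=V$ and $X=V'$. This time we pass from (ii) to (i).

Let $Q$ be the law of $(\mathbf M,Y)$ under which $\mathbf M$ is uniform, its rows carry $V$, and all other rows carry independent $N(0,I_d)$ vectors. We have shown that, for every $\ell$, the law of what the intruder sees is within $o(1)$ of the same law $Q$.

\medskip\noindent\textbf{Step 3: the correct matches.}
We have $B=u_r$, where $r$ is uniform on $\{1,\ldots,t\}$ and independent of everything else. So for a slot $a\in G_l$,
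\[
P_\mu[\text{he names }M_a,\ B=M_a]=\frac pt\,P_\mu[\text{he names }M_a\mid\ell=l]\le\xi\,Q[\text{he names }M_a]+o(1).
\]
The sum over $a$ is at most $\xi Q[D]+o(1)=\xi P_\mu[D]+o(1)$.

It remains to show that he names a hidden row with probability $o(1)$. Fix $\ell$, an index $r>m_\ell$ and an integer $L$, and use the description of Step 1. Divide the rows outside $M$, in their natural order, into $L$ parts of nearly equal fixed sizes. The part containing $u_r$ is independent of $(\mathbf M,V,V')$, and each part has probability $1/L+o(1)$. Given this part and $\mathbf M$, the law of $\mathbf u$ has probabilities $O(Ln^{-h})$. Step 2 therefore still applies, and the intruder's view is within $o(1)$ of $Q$. Consequently
\[
P_\mu[\text{he names }u_r\mid\ell]\le\frac1L\sum_{x=1}^LQ[\text{he names a row of part }x]+o(1)\le\frac1L+o(1).
\]
Since $L$ is arbitrary, \eqref{eq:secure} follows. \qed

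\subsection*{\underline{Proof of Theorem \ref{thm:steps}(b) and (c)}}

We first record a Gaussian estimate. If $Z\sim N(0,I_d)$, then for $z\in\mathbb R^d$, $r>0$ and real $x$,
\begin{equation}\label{eq:ball}
P\big[\|Z\|^2\ge d(1+x),\ \|Z-z\|^2\le dr\big]\le(re^{-x})^{d/2}.
\end{equation}
Indeed, on this set the ratio of the $N(0,I_d)$ density to the $N(z,rI_d)$ density is at most the right side.

\medskip\noindent\textbf{Step 1: the scores.}
By \eqref{eq:standing}, the hypothesis of (b) implies that of (c). Thus in both cases $d\to\infty$ and $\delta^2/d$ is bounded. Draw
\[
\mu\sim N(0,\tau I_d),\qquad \tau=\delta^2/(d+d^{3/4}).
\]
Then $P[\|\mu\|\le\delta]\to1$ and $\tau d\sim\delta^2$. Write $\Sigma_A=\sum_{i\in A}Y_i$ and $\sigma^2=\tau/(1+t\tau)$, and let $\mathcal F$ be generated by $(U,Y,M)$. The masking does not use $\mu$, so the law of $\mu$ given $\mathcal F$ is $N(\sigma^2\Sigma_U,\sigma^2I_d)$. Hence, given $\mathcal F$,
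\begin{equation}\label{eq:score}
W_A=\frac{\langle\mu,\Sigma_A\rangle}{\sigma\|\Sigma_A\|}\sim N(\nu_A,1),\qquad \nu_A=\frac{\sigma\langle\Sigma_U,\Sigma_A\rangle}{\|\Sigma_A\|}.
\end{equation}
Call a set of rows \emph{regular} if, for all $i,i'$ in it,
\[
\big|\langle Y_i,Y_{i'}\rangle/d-\tau-1\{i=i'\}\big|\le d^{-1/4}.
\]
Let $\mathcal A$ be the family of regular $m$-sets. By Chebyshev's inequality, $U$ is regular with probability tending to one. In that case every $m$-subset $A$ of $U$ is regular and has $\langle\Sigma_U,\Sigma_A\rangle/d=m(1+t\tau)+o(1)$.

\medskip\noindent\textbf{Step 2: every other set falls short.}
We claim that, for a small constant $\gamma\in(0,1)$, with probability tending to one,
\begin{equation}\label{eq:short}
\langle\Sigma_U,\Sigma_A\rangle/d\le m(1+t\tau)-\gamma\qquad\text{for all }A\in\mathcal A\text{ with }A\not\subseteq U .
\end{equation}
Condition on $U$ and its covariates, and suppose $U$ is regular. Fix an $m$-set $A\not\subseteq U$. Put $J=A\setminus U$, $H=U\setminus A$, $j=|J|\ge1$ and $h=|H|=t-m+j$. If $A$ is regular, then
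\begin{align*}
\langle\Sigma_U,\Sigma_A\rangle&=\langle\Sigma_{A\cap U},\Sigma_A\rangle+\langle\Sigma_H,\Sigma_{A\cap U}\rangle+\langle\Sigma_H,\Sigma_J\rangle\\
&=d(m-j)(1+m\tau+h\tau)+\langle\Sigma_H,\Sigma_J\rangle+o(d).
\end{align*}
So a regular $A$ that violates \eqref{eq:short} satisfies
\[
\langle\Sigma_H,\Sigma_J\rangle/d\ge j(1+h\tau)-\gamma-o(1).
\]
Regularity also gives $\|\Sigma_J\|^2/d=j(1+j\tau)+o(1)$ and $\|\Sigma_H\|^2/d=h(1+h\tau)+o(1)$. Put $Z=\Sigma_J/\sqrt j$, $z=\sqrt j\,\Sigma_H/h$ and $v=1-j/h$. Expanding the square, we get for large $n$
\[
\|Z\|^2\ge d(1+j\tau-\gamma),\qquad \|Z-z\|^2\le d(v+3\gamma).
\]
Under our conditioning, $z$ is fixed and $Z\sim N(0,I_d)$. By \eqref{eq:ball}, the probability that $A$ is regular and violates \eqref{eq:short} is at most
\begin{equation}\label{eq:oneset}
\big[(v+3\gamma)e^{\gamma-j\tau}\big]^{d/2}.
\end{equation}

In case (b), $v\ge1/t$, and $\log(1/v)=\log(1+j/(t-m))\ge j\kappa_m$ by concavity, since $j\le m$. So \eqref{eq:oneset} is at most
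\[
\exp\Big\{-\frac d2\big[j(\kappa_m+\tau)-(3t+1)\gamma\big]\Big\}.
\]
By hypothesis, $d(\kappa_m+\tau)\ge(2+\epsilon)\log n$ for some $\epsilon>0$ and all large $n$. Choose $\eta>0$ with $(1-\eta)(1+\epsilon/2)>1$, and then $\gamma$ with $(3t+1)\gamma\le\eta\kappa_m$. The bound becomes $o(n^{-j})$.

In case (c), $v=0$, and \eqref{eq:oneset} is at most $(3\gamma e^\gamma)^{d/2}$. This is $o(n^{-t})$ when $\gamma$ is small enough.

There are at most $2^tn^j$ sets $A$ with a given $j$, so a union bound proves \eqref{eq:short} in both cases.

\medskip\noindent\textbf{Step 3: the attack.}
Every $A\in\mathcal A$ has $\|\Sigma_A\|^2/d=m(1+m\tau)+o(1)$. Put $\lambda=\sigma\sqrt{d/(m(1+m\tau))}$. By \eqref{eq:score} and \eqref{eq:short}, the hypotheses of Lemma~\ref{lem:attack} hold with
\[
\nu^\star=\lambda\big(m(1+t\tau)-\gamma/3\big),\qquad\omega=\lambda\gamma/3 .
\]
Here $\omega$ is at least a positive constant times $\delta$, because $\tau$ is bounded and $\tau d\sim\delta^2$. The lemma completes the proof. \qed

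\subsection*{\underline{Proof of Theorem \ref{thm:main}}}

Part (a) follows from Theorem~\ref{thm:steps}(a) with $m=1$, together with \eqref{eq:ceiling}. The first assertion of (b) follows from Theorem~\ref{thm:steps}(b) with $m=1$, since $\alpha(\mu)\le P_\mu[K\ge1]$. If $\delta\to\infty$, then $\omega\to\infty$ in the preceding proof, and the last assertion of Lemma~\ref{lem:attack} applies. \qed

\subsection*{\underline{Proof of Theorem \ref{thm:unique}}}

\noindent\textbf{Below the threshold.}
Define $b>0$ by $1-b^2=e^{-\kappa}$. In (a) take $\kappa=\sqrt{(\log n)/d}$. In (b) take $\kappa=(1+\eta)\log\delta$ with a small constant $\eta>0$. In both cases $\kappa\to\infty$, $e^{-\kappa}\delta\to0$, and $\delta^2+\kappa d\le(2-\epsilon)\log n$ for some $\epsilon>0$ and all large $n$.

Follow the proof of Theorem~\ref{thm:steps}(a), with one slot and $p=\xi$. When the label is moved, the planted pair is $V'\sim N(\mu,I_d)$ and $V=bV'+\sqrt{1-b^2}\,Z$, with $Z$ an independent standard Gaussian vector. Each of $V,V'$ has covariance $e^{-\kappa}I_d$ given the other, so both uses of Lemma~\ref{lem:cover} remain valid. The law of $V$ is $N(b\mu,I_d)$ when the label is moved and $N(\mu,I_d)$ when it is kept. These laws are within $(1-b)\delta\le e^{-\kappa}\delta=o(1)$ in total variation. Step 3 now proves security, and \eqref{eq:ceiling} gives $\alpha^\star=\xi$.

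\medskip\noindent\textbf{Above the threshold.}
In (a) this is Theorem~\ref{thm:steps}(c). In (b), suppose $\delta^2+d\log\delta\ge(2+\epsilon)\log n$. By \eqref{eq:standing}, $d\ge\epsilon\delta^2/(2\log\delta)\to\infty$. Use the same Gaussian $\mu$ and the scores \eqref{eq:score}, noting that now $\tau=O(\log\delta)$. Choose $\eta>0$ with $(1-2\eta)(1+\epsilon/2)>1$, and put
\[
\gamma=\delta^{\eta-1},\qquad\rho=\sqrt{d(1+\tau)}.
\]
Let $\mathcal A$ consist of the single rows with $\big|\|Y_i\|/\rho-1\big|\le\gamma$. Since $Y_B\sim N(0,(1+\tau)I_d)$ and $\gamma\sqrt d\to\infty$, row $B$ is in $\mathcal A$ with probability tending to one. Condition on such a value of $Y_B$. Then $\nu_{\{B\}}\ge\sigma\rho(1-\gamma)$.

Suppose a row $i\ne B$ is in $\mathcal A$ and the cosine of the angle between $Y_i$ and $Y_B$ exceeds $1-3\gamma$. For large $n$ we then have
\[
\|Y_i-Y_B\|^2\le\rho^2\big(4\gamma^2+6\gamma(1+\gamma)^2\big)\le7\gamma(1+\tau)d,\qquad \|Y_i\|^2\ge d\tau .
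\]
Eventually $7e(1+\tau)\le\delta^\eta$ and $\tau d\ge(1-2\eta)\delta^2$. By \eqref{eq:ball} with $x=\tau-1$, the probability of this event is at most
\[
\big[7e\gamma(1+\tau)e^{-\tau}\big]^{d/2}\le\exp\Big\{-\frac{1-2\eta}{2}(d\log\delta+\delta^2)\Big\}=o(1/n).
\]
So, with probability tending to one, every other row of $\mathcal A$ has
\[
\nu_{\{i\}}\le\sigma\rho(1+\gamma)(1-3\gamma)\le\sigma\rho(1-2\gamma).
\]
Lemma~\ref{lem:attack} applies with $\nu^\star=\sigma\rho(1-\gamma)$ and $\omega=\sigma\rho\gamma=\gamma\sqrt{\tau d}\sim\delta^\eta$. Hence $\alpha^\star=0$. \qed

\subsection*{\underline{Proof of Theorem \ref{thm:many}}}

Each rare category independently runs the masking of Section~2, with $m=1$ if $t\ge2$, on its own rows together with the large category. Call the resulting set its \emph{proposal}. A row in several proposals must belong to the large category. Give it to the first claimant, and give each other claimant a different random row that lies in no proposal. All remaining rows receive the label of the large category. This preserves the frequencies, and no retained row is lost.

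The released labels are a randomized function of the proposals, so we may show the intruder the proposals instead. Let the target's category have rows $U$ and mean $\mu$. We also tell him the true rows of all other rare categories. Conditionally on those rows and their covariates, the remaining $n'\sim n$ rows follow the model of Section~3.

An intruder who sees only the proposal of the target's category can imitate the other proposals. He draws their decoys with the same weights, but from all $n'$ rows. Conditioned on avoiding $U$, an imitated proposal has the law of the real one. The two collections can therefore be coupled to agree unless the set $F$ of imitated decoys meets $U$.

The set $F$ has $o(n)$ elements and is computed without using $U$ or its proposal. If $\mu=0$, it is independent of $U$, so $P_0[F\cap U\ne\emptyset]=o(1)$. The likelihood ratio of $P_\mu$ to $P_0$ has second moment $e^{t\|\mu\|^2}$, which is bounded. By the Cauchy--Schwarz inequality, $P_\mu[F\cap U\ne\emptyset]=o(1)$, uniformly in all the means. Thus \eqref{eq:secure} follows from the security of the maskings for a single category, proved above. \qed

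\subsection*{\underline{Proof of Theorem \ref{thm:blind}}}

Take $\mu=(\delta,0,\ldots,0)$. Let $\mathcal F$ be generated by $(U,M)$, let $\mathcal A$ contain all single rows, and let $W_{\{i\}}$ be the first coordinate of $Y_i$. Lemma~\ref{lem:attack} applies with $m=1$ and $\nu^\star=\omega=\delta$. The law of $K$ does not depend on $\mu$, so the retention tends to zero. \qed

\subsection*{\underline{Proof of Lemma \ref{lem:cover}}}

Let $E_0$ denote expectation in experiment (i), and put $\Lambda=\sum_{\mathbf i}\pi(\mathbf i)w(Y_{\mathbf i}\mid O)$. With respect to the law of $(O,Y)$ in (i) and counting measure on tuples, the two experiments have densities $\pi w/\Lambda$ and $\pi w$. Their total variation distance is therefore $\frac12E_0|\Lambda-1|$.

For a nonempty $J\subseteq\{1,\ldots,h\}$ of size $j$, let $w_J$ be the corresponding marginal of $w$. Under the law of $(X,O)$,
\[
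\log w_J(X_J\mid O)=-\frac d2\log\det\Gamma_J-\frac12\chi^2_{jd}+\frac12\sum_{a\in J}\|X_a\|^2,
\]
where $\chi^2_{jd}$ is a chi-square variable with $jd$ degrees of freedom. The mean is at most $j(\kappa d+\delta^2)/2\le j(1-\epsilon/2)\log n$. Each random term has variance $O(d+\delta^2)=O(\log n)$, and hence so does their sum. By Chebyshev's inequality, the event
\[
\mathcal E=\{w_J\le n^{|J|-\epsilon/4}\text{ for every nonempty }J\}
\]
fails with probability $O(1/\log n)$ under the law of $(X,O)$.

Let $w'=w1_{\mathcal E}$, and define $\Lambda'$ and the marginals $w'_J$ from $w'$. Then
\[
E_0[\Lambda-\Lambda'\mid O]=1-E_0[\Lambda'\mid O]=P[\mathcal E^c\mid O].
\]
Also $w'_J\le w_J1\{w_J\le n^{|J|-\epsilon/4}\}\le n^{|J|-\epsilon/4}$.

Given $O$, disjoint tuples contribute independent terms to $\Lambda'$. Suppose two tuples share exactly $j\ge1$ rows, in positions $J$ and $J'$. Integrating out the unshared rows gives
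\[
E_0[w'(Y_{\mathbf i}\mid O)\,w'(Y_{\mathbf i'}\mid O)\mid O]=E_0[w'_Jw'_{J'}\mid O]\le n^{j-\epsilon/4},
\]
since $w'_{J'}$ has integral at most one. Two independent draws from $\pi$ share exactly $j$ rows with probability $O(n^{-j})$. Hence $\operatorname{Var}_0(\Lambda'\mid O)=O(n^{-\epsilon/4})$, and
\[
E_0|\Lambda-1|\le2P[\mathcal E^c]+O(n^{-\epsilon/8})=O(1/\log n).
\]
This proves the lemma. \qed

\subsection*{\underline{Proof of Lemma \ref{lem:attack}}}

Let $P$ include the randomness of $\mu$, and let $\bar\Phi$ be the standard normal upper tail. Since $P[\|\mu\|\le\delta]\to1$, invariance gives $P[|M|>L]\le t/L+o(1)$. For the same reason, a secure masking satisfies \eqref{eq:secure} under $P$, and it suffices to prove $P[K\ge m]\to0$.

Suppose instead that, along a subsequence, $P[K\ge m]\ge2\beta$ and $\omega\ge\omega_0$ for constants $\beta,\omega_0>0$. Put $L=\lceil t/\beta\rceil$ and fix $s>0$. Say that $A$ \emph{passes} if
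\[
|M|\le L,\qquad A\in\mathcal A,\qquad A\subseteq M,\qquad W_A>\nu^\star+s .
\]
The intruder names a row of a passing set if there is one, and otherwise stops. Let $x$ be the probability that some subset of $U$ passes, and $y$ the probability that some other set passes. Conditioning on $\mathcal F$ gives
\[
x\ge\beta\,\bar\Phi(s)-o(1),\qquad y\le L^m\,\bar\Phi(s+\omega_0)+o(1).
\]
A named row that lies in $U$ is $B$ with probability $1/t$. Hence $P[\CM]\ge(x-y)/t$ and $P[D]\le x+y$, so
\[
P[\CM]-\xi P[D]\ge\Big(\frac1t-\xi\Big)\beta\,\bar\Phi(s)-2L^m\,\bar\Phi(s+\omega_0)-o(1).
\]
Since $\bar\Phi(s+\omega_0)/\bar\Phi(s)\to0$ as $s\to\infty$, the right side has a positive limit for a large fixed $s$. This contradicts security.

For the last assertion, let the intruder output the rows $i\in M$ with $\{i\}\in\mathcal A$ and $W_{\{i\}}>\nu^\star-\omega/2$. For every fixed $L$, this set differs from $M\cap U$ with probability at most $t/L+L\bar\Phi(\omega/2)+o(1)$. The error probability therefore tends to zero under $P$, and hence at some means $\mu_n$ with $\|\mu_n\|\le\delta$. \qed

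\end{document}
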